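# Unimodality for all data and the number of posterior modes in Bayesian quantile LASSO and its generalizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For regularized regression with a prior conditioned on the scale parameter, Cai and Sun proved that the posterior is unimodal if the errors are log-concave, the penalty is convex and the regularization parameter $\lambda$ is held fixed. In this paper $\lambda$ is given a prior. For losses and penalties that are powers of possibly asymmetric norms, we characterize the proper priors on $\lambda$ under which the posterior of the coefficients is unimodal for every data set. Under these priors all its marginals are unimodal too. For Gamma-type priors we obtain exact thresholds on the shape parameter in the main cases. In the quantile LASSO and quantile group LASSO, no nondegenerate prior has this property. For the quantile LASSO with any nondegenerate proper prior, $n$ observations and $m$ predictors, the largest number of modes has order $n^m$ for fixed $m$ and order $m^{\lfloor n/2\rfloor}$ for fixed $n$. We also settle two questions of Cai and Sun. Unimodality can fail for every bridge exponent below one, and their propriety condition extends to arbitrary priors on $\lambda$ when the loss and the penalty have different degrees.

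**Keywords and phrases:** Asymmetric Laplace density, Bayesian quantile LASSO, Bridge regression, Multimodality, Posterior propriety.

## 1. INTRODUCTION

Linear quantile regression (Koenker and Bassett [10]) describes the $p$th quantile of a response $y_i$ by $x_i'\beta$, where $\beta\in\mathbb R^m$ and $i=1,\dots,n$. Its usual Bayesian version (Yu and Moyeed [21]) gives the errors the asymmetric Laplace distribution (ALD), with density
$$p(1-p)\sigma\exp\{-\sigma\rho_p(e)\},\qquad \rho_p(e)=\max\{pe,(p-1)e\}.$$
Regularization enters through a prior proportional to $\exp\{-\lambda F(\sigma\beta)\}$, which is conditioned on $\sigma$. Three penalties are standard (Li et al. [11]; Polson et al. [15]).

(a). $F(\beta)=\sum_j|\beta_j|$ gives the Bayesian quantile LASSO (BQL).

(b). $F(\beta)=\sum_g(\beta_g'K_g\beta_g)^{1/2}$, with $K_g$ positive definite, gives the Bayesian quantile group LASSO (BQGL).

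(c). $F(\beta)=\sum_j|\beta_j|^q$, with $q>0$, gives Bayesian bridge quantile regression (BBQR).

The reason for conditioning on $\sigma$ is unimodality. Park and Casella [14] proved it for the normal LASSO, and their argument has been adapted to other models (Sepehri [17]; Soomro et al. [18]). Theorem 2 of Cai and Sun [6] proves it for a general class of log-concave likelihoods and convex penalties. The same theorem gives conditions for posterior propriety under $\pi(\sigma)\propto1/\sigma$. It leaves three problems.

- The unimodality statement is conditional on $\lambda$, whereas the posterior sampled in [6] and in the hierarchical model of [14] has a random $\lambda$.
- For BBQR with $q<1$, unimodality is posed as a question in [6, Section 4.3.1].
- When the loss and the penalty have different degrees, propriety is characterized only for Gamma priors on $\lambda$. The general case is posed in [6, Remark 3].

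Our main concern is the first problem. A random variance ratio is known to produce bimodality in the normal one-way model (Liu and Hodges [12]), and Tew et al. [19] give a large-sample sufficient condition for unimodality in ridge regression. Multimodality under concave bridge penalties was observed by Polson et al. [15]. We obtain necessary and sufficient conditions for unimodality over all data sets, valid for each $n$ and $m$. We also find the order of the worst-case number of modes in BQL. The other two problems are solved along the way.

Section 2 contains the conditions for propriety and unimodality. Section 3 counts the modes, and Section 4 discusses the limits of the results. All proofs are in the appendices.

## 2. CONDITIONAL PRIOR WITH A RANDOM REGULARIZATION PARAMETER

A *gauge* is a continuous function that is positively homogeneous of degree one and positive away from the origin. Norms and pre-norms are gauges. Let $F=P^{k_2}$, where $P$ is a gauge on $\mathbb R^m$ and $k_2>0$. The three penalties above have $k_2=1,1,q$.

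Put $N=n+m$ and $\tau=\lambda^{1/k_2}$. The prior $G$ of $\tau$ is a nonzero $\sigma$-finite measure on $(0,\infty)$. Let $X$ be the $n\times m$ design matrix, $r$ its rank, and $\mathrm{SSE}=\min_\beta\|y-X\beta\|_2^2$. If the standardized errors have joint density $\zeta$, the model of [6] has posterior proportional to
$$\sigma^{N-1}\tau^m\,\zeta(\sigma(y-X\beta))\exp\{-(\sigma\tau P(\beta))^{k_2}\}\,d\beta\,d\sigma\,G(d\tau).\tag{1}$$

**Theorem 1.** *Assume that $\zeta$ is bounded away from zero near the origin and that $\zeta(e)\le C(1+\|e\|_2)^{-N-1}$. Then (1) is proper if and only if $y\ne0$ and*
$$\int\min(\tau,1)^{r}\,G(d\tau)<\infty\ \text{ when SSE}>0,\qquad \int\min(\tau,1)^{r-n}\,G(d\tau)<\infty\ \text{ when SSE}=0.$$

The assumption covers the whole class of likelihoods in [6], and no relation between $\zeta$ and $k_2$ is needed. This solves the third problem. The requirement $y\neq0$ is tacit in [6].

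From now on $G$ is a probability measure, and
$$\zeta(e)\propto\exp\{-R(e)^{k_1}\}\tag{2}$$
for a gauge $R$ on $\mathbb R^n$ and some $k_1>0$. ALD has $R(e)=\sum_i\rho_p(e_i)$ and $k_1=1$. The normal distribution has $R(e)=\|e\|_2/\sqrt2$ and $k_1=2$. Integrating out $\sigma$ and $\tau$ gives
$$\pi(\beta\mid y)\propto H(R(y-X\beta),P(\beta)),\qquad H(u,v)=\iint\sigma^{N-1}\tau^m e^{-(\sigma u)^{k_1}-(\sigma\tau v)^{k_2}}\,d\sigma\,G(d\tau).\tag{3}$$

The *number of modes* of a density $\pi$ is the supremum over $c$ of the number of connected components of $\{\pi>c\}$. As in [6] and [14], $\pi$ is *unimodal* if this number is one. The next theorem reduces unimodality to a property of the function $\Psi=H^{-1/N}$ on $(0,\infty)^2$, which does not involve the data.

**Theorem 2.** *Assume (2), and let $G$ be any probability measure.*

*(a). Suppose that $R$, $P$ and $\Psi$ are convex. Then the posterior is proper for every $X$ and every $y\ne0$. For every $d\times m$ matrix $A$ of rank $d$, the posterior density of $A\beta$ raised to the power $-1/(n+d)$ is convex. In particular, (3) and all its marginals are unimodal.*

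*(b). Suppose that $\Psi$ is not convex. Then, for any gauges $R$ and $P$, there is a nonempty open set of data $(X,y)$ on which the posterior is proper and (3) is not unimodal.*

To make the criterion explicit, consider the priors
$$\tau^{k_3}\sim\mathrm{Gamma}(a_0,b_0),\qquad a_0,b_0,k_3>0,\tag{4}$$
and write $a=k_3a_0$. The Gamma prior on $\lambda$ in [6] has $k_3=k_2$. The Gamma prior on $\lambda^2$ in [14] has $k_2=1$ and $k_3=2$. Define
$$\Delta_k(x)=\frac{\Gamma(x/k)\,\Gamma((x+2)/k)}{\Gamma((x+1)/k)^2},\qquad x>0.$$

**Theorem 3.** *Let $G$ be a probability measure.*

*(a). If $\min(k_1,k_2)<1$, then $\Psi$ is not convex. If $\min(k_1,k_2)\ge1$ and $G$ is a point mass, then $\Psi$ is convex.*

*(b). If $k_1=k_2=1$, then $\Psi$ is convex if and only if $G$ is a point mass.*

*In the remaining parts $G$ is given by (4).*

*(c). If $k_1=1$ and $k_2=k_3=q>1$, then $\Psi$ is convex if and only if*
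$$a>n+2\quad\text{and}\quad\Delta_q(N)\,\Delta_q(a-n-2)\le1+1/N.\tag{5}$$

*(d). If $k_1=2$, $k_2=1$ and $k_3<2$, then $\Psi$ is convex if and only if*
$$\Delta_2(N)\,\Delta_{k_3}(m+a)\le1+1/N.\tag{6}$$

*(e). If $k_1=2$, $k_2\ge1$ and $k_3\ge2$, then $\Psi$ is convex if and only if $a\ge n+1$.*

By (13) below, each of (5) and (6) says that $a$ is at least a finite threshold. For $q=2$, the identity $\Delta_2(N)\Delta_2(N+1)=1+1/N$ turns (5) into $a_0\ge n+(m+3)/2$.

Theorem 2 of [6] concerns a joint density, so we treat that as well. Under (4), the posterior density of $(\beta,\sigma^{k_1},\tau^{k_3})$ is proportional to
$$\sigma^{\nu}\tau^{\mu}\exp\{-(\sigma R(y-X\beta))^{k_1}-(\sigma\tau P(\beta))^{k_2}-b_0\tau^{k_3}\},\tag{7}$$
where $\nu=N-k_1$ and $\mu=m+a-k_3$.

**Theorem 4.** *Let $R$ and $P$ be convex and let $\nu>0$. Here "for all data" means for all $(X,y)$ with a proper posterior.*

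*(a). The density of $(\beta,\sigma^{k_1})$ given $\lambda$ is unimodal for all data if and only if $\min(k_1,k_2)\ge1$.*

*(b). Let $\mu>0$. The density (7) is unimodal for all data if and only if $\min(k_1,k_2)\ge1$, $\mu\ge\nu$ and*
$$\sqrt{\mu\Big(1-\frac1{k_1}\Big)}+\sqrt{(\mu-\nu)\Big(1-\frac1{k_2}\Big)}\ \ge\ \sqrt{\frac{\nu}{k_3}}.\tag{8}$$

*In both parts, the conditions remain necessary when $R$ or $P$ is not convex.*

Part (a) answers the second problem in the negative. Table 1 lists the common special cases. None of the conditions involves $b_0$ or $p$.

*Table 1. Necessary and sufficient conditions for unimodality for all data. The last column assumes $\mu,\nu>0$.*

| Likelihood | Penalty | Gamma$(a_0,b_0)$ prior on | Posterior of $\beta$ | Joint posterior (7) |
|---|---|---|---|---|
| ALD | LASSO, group LASSO | $\lambda$ | never | never |
| ALD, normal | Bridge, $q<1$ | $\lambda$ | never | never |
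| ALD | Bridge, $q>1$ | $\lambda$ | (5) with $a=qa_0$ | $a_0\ge1-\frac mq+\frac{N-1}{q-1}$ |
| Normal | LASSO, group LASSO | $\lambda$ | $\Delta_2(N)(1+\frac1{m+a_0})\le1+\frac1N$ | $a_0\ge2n+m-3$ |
| Normal | LASSO, group LASSO | $\lambda^2$ | $2a_0\ge n+1$ | $2a_0\ge n$ |
| Normal | Bridge, $q\ge2$ | $\lambda$ | $qa_0\ge n+1$ | $q(a_0-1)\ge n-2$ |

**Remark 1.** Cai and Sun [6] infer from their theorem that multimodality need not be feared in BQL, BQGL and BBQR with $q\ge1$. This is correct for fixed $\lambda$. For BQL and BQGL, it fails under every nondegenerate proper prior on $\lambda$. For BBQR with $1<q\le n+2$, the shape recommended in [6] has $qa_0\le n+2$ and so violates (5).

**Remark 2.** Take the LASSO of [14] without intercept, at the threshold $a_0=(n+1)/2$. Then (14) and (15) below give
$$\pi(\beta\mid y)\propto\big(\sqrt{2b_0}\,\|y-X\beta\|_2+\|\beta\|_1\big)^{-N}.$$
Thus, at the smallest shape that guarantees unimodality, the posterior mode is the square-root LASSO of Belloni et al. [3].

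**Remark 3.** Connected level sets do not imply unimodal marginals, so Theorem 2(a) adds to [6] even for fixed $\lambda$. In that case (2) can be dropped, and any log-concave $\zeta$ from the class in [6] is allowed, with $F$ convex. To see this, apply Ball's theorem (Appendix C) to $(\sigma,\phi)\mapsto\zeta(\sigma y-X\phi)e^{-\lambda F(\phi)}$ at the points $(1,\beta)$. It shows that $\pi(\beta\mid y,\lambda)^{-1/N}$ is convex, and the marginals are then handled as in Appendix B.

## 3. MULTIMODALITY OF THE POSTERIOR

In quantile regression, failure of the criterion allows far more than two modes.

**Theorem 5.** *Let the likelihood be ALD. Consider either the density (3) with $\Psi$ not convex, or one of the joint densities in Theorem 4 when its condition fails. Let $K$ and $d$ be positive integers.*

*(a). Let $P$ be any gauge. If $K$ is odd, $d\le m$ and $Kd\le n$, there is a nonempty open set of data on which the posterior is proper and has at least $K^d+1$ modes.*

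*(b). For the LASSO penalty, the same conclusion holds if $K\ge2$, $2d\le n$ and $(K+1)d\le m$.*

*(c). For the LASSO penalty, and for the bridge penalty with $q<1$, there are never more than $\binom{n+m}{m}$ modes. For the LASSO penalty there are also never more than $C_nm^{\lfloor n/2\rfloor}$, where $C_n$ depends only on $n$.*

Take $d=m$ in (a) and $d=\lfloor n/2\rfloor$ in (b), with $K$ as large as allowed. This gives the following.

**Corollary 1.** *In BQL with any nondegenerate proper prior on $\lambda$, the largest number of modes of $\pi(\beta\mid y)$ over all data has exact order $n^m$ as $n\to\infty$ with $m$ fixed. It has exact order $m^{\lfloor n/2\rfloor}$ as $m\to\infty$ with $n$ fixed. The order $n^m$ also holds in BBQR with $q<1$, for fixed $\lambda$ or any proper prior on $\lambda$.*

For example, under a Gamma prior, BQL and BQGL with $n=3m$ can have more than $3^m$ modes.

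**Remark 4.** The modes constructed for Theorem 5 are shallow, and the data are special. Deep valleys also occur, for ordinary data. Let $r=n$ and $y\ne0$, and use (4) with $a\le n$. Choose $v>0$ so small that $R(y-X\beta)\ge R(y)/2$ whenever $P(\beta)\le v$. Then (10) below gives three facts.

- On the surface $\{P=v\}$, the kernel in (3) is bounded uniformly in $b_0$.
- At $\beta=0$, it tends to infinity as $b_0\to0$.
- On the set $\{X\beta=y\}$, which lies outside that surface, it is infinite.

So every such data set gives a multimodal posterior once $b_0$ is small enough.

## 4. CONCLUSION AND DISCUSSION

Conditioning the prior on the scale parameter guarantees unimodality at fixed $\lambda$ for convex losses and penalties. For likelihoods of the form (2), this guarantee extends to the posterior of $\beta$ under a proper prior on $\lambda$ exactly when $\Psi$ is convex. BQL and BQGL tolerate no uncertainty about $\lambda$. Normal errors with a norm penalty, or ALD errors with a bridge exponent above one, tolerate a Gamma prior whose shape is large enough.

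Some cases remain open. For normal errors with $1<q<2$ and a Gamma prior on $\lambda$, Theorems 2 and 4 apply, but we have a closed form only for the joint density. We have no upper bound on the number of modes in BQGL. Finally, the counts describe the worst case and do not say how often multimodality arises under a given sampling model.

## APPENDIX A

We write $\asymp$ for two-sided bounds with positive constant factors.

*Proof of Theorem 1.* For $z=(e,\phi)\in\mathbb R^N$ let $k(z)=\zeta(e)\exp\{-P(\phi)^{k_2}\}$. This function is bounded below near the origin and is at most $C'(1+\|z\|_2)^{-N-1}$. Rescaling $\sigma$ therefore gives
$$\int_0^\infty\sigma^{N-1}k(\sigma z)\,d\sigma\asymp\|z\|_2^{-N},\tag{9}$$
uniformly in $z$. Take $z=(y-X\beta,\tau\beta)$. Uniformly in $\tau$, the integral of (1) over $(\beta,\sigma)$ is of the same order as
$$I(\tau)=\tau^m\int\big(\|y-X\beta\|_2^2+\tau^2\|\beta\|_2^2\big)^{-N/2}d\beta.$$
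If $y=0$, this diverges at $\beta=0$.

Let $y\ne0$. The remaining calculation is that of [6, Appendix B]. Let $s_1,\dots,s_r$ be the positive eigenvalues of $XX'$, and let $c_i$ be the coordinates of $y$ along the corresponding orthonormal eigenvectors. Completing the square yields
$$I(\tau)\propto\prod_{i=1}^r\frac{\tau}{(s_i+\tau^2)^{1/2}}\cdot\Big(\mathrm{SSE}+\sum_{i=1}^r\frac{\tau^2c_i^2}{s_i+\tau^2}\Big)^{-n/2}.$$
This is $\asymp\min(\tau,1)^r$ if $\mathrm{SSE}>0$ and $\asymp\min(\tau,1)^{r-n}$ if $\mathrm{SSE}=0$. Integrating against $G$ finishes the proof. □

## APPENDIX B

Call $H:[0,\infty)^2\to(0,\infty]$ a *kernel of order $D>0$* if it has the following properties.

- It is lower semicontinuous and nonincreasing in each argument.
- On $(0,\infty)^2$ it is finite, smooth and homogeneous of degree $-D$, with negative first partial derivatives.

For such $H$, put $\Psi=H^{-1/D}$ and $\pi_H(\beta)=H(R(y-X\beta),P(\beta))$.

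The function in (3) is a kernel of order $N$. Indeed, as in (9),
$$H(u,v)\asymp\int\tau^m(u+\tau v)^{-N}G(d\tau),\tag{10}$$
with constants free of $u$, $v$ and $G$. For $u,v>0$ the integrand is bounded in $\tau$, so $H$ is finite. It is a Laplace transform in $(u^{k_1},v^{k_2})$, hence analytic on $(0,\infty)^2$. Fatou's lemma gives lower semicontinuity.

**Lemma 1.** *If $\Psi$ is convex on $(0,\infty)^2$, then it is convex on $[0,\infty)^2$ and $\Psi(u,v)\ge\alpha u+\alpha'v$ for some $\alpha,\alpha'>0$. If $R$ and $P$ are also convex, then $\pi_H^{-1/D}$ is convex.*

*Proof.* Monotonicity and semicontinuity give $\Psi(u,v)=\lim_{\epsilon\downarrow0}\Psi(u+\epsilon,v+\epsilon)$, so convexity extends to the boundary. By homogeneity, the tangent plane at $(1,1)$ passes through the origin, which gives the lower bound. Finally, a nondecreasing convex function of convex functions is convex. □

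Now suppose that $\Psi$ is not convex. Its Hessian annihilates the radial direction. Hence at some point $(u_0,v_0)$ its second derivative is negative in every nonradial direction. Write the level curve through this point locally as $u=\gamma(v)$. Implicit differentiation gives
$$\gamma_1=\gamma'(v_0)<0,\qquad\gamma_2=\gamma''(v_0)>0.$$

For an integer $M\ge1$, let $\varphi_M$ be the piecewise linear interpolant of $(t^2-1)/2$ at the *nodes* $-1+2j/M$, $j=0,\dots,M$. Extend its end pieces linearly to $\mathbb R$. It is even and 1-Lipschitz. For $\delta>0$, define $f$ on $\mathbb R$ by
$$f(v_0+\delta t)=u_0+\gamma_1\delta t+\gamma_2\delta^2\{\varphi_M(t)+\eta\},\qquad\eta=\frac12-\frac1{4M^2}.\tag{11}$$
For small $\delta$, this function is decreasing on $\mathbb R$ and positive on $[v_0-\delta,v_0+\delta]$.

**Lemma 2.** *For all sufficiently small $\delta$ there is $\epsilon_0>0$, not depending on the data, with the following property. Suppose that*

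*(i) $R(y-X\beta)\ge f(P(\beta))$ for all $\beta$;*

*(ii) for each node $t$, some $\beta_t$ satisfies $R(y-X\beta_t)=f(v_0+\delta t)$ and $|P(\beta_t)-v_0-\delta t|<\epsilon_0$.*

*Then $\pi_H$ has at least $M+1$ modes on a neighborhood of $(X,y)$. On a nonempty open subset of that neighborhood, (1) is proper for every probability measure $G$.*

*Proof.* By Taylor's formula,
$$(f-\gamma)(v_0+\delta t)=\mp\frac{\gamma_2\delta^2}{4M^2}+o(\delta^2),$$
with the minus sign at the nodes and the plus sign at the $M$ midpoints between them. Let $c=H(u_0,v_0)$.

If $t$ is a midpoint, (i) gives $R(y-X\beta)>\gamma(P(\beta))$ on the compact surface $\{P=v_0+\delta t\}$. So $\pi_H<c$ on that surface.

If $t$ is a node and $\epsilon_0$ is small, (ii) gives $R(y-X\beta_t)<\gamma(P(\beta_t))$. So $\pi_H(\beta_t)>c$. Also, any two of the points $\beta_t$ are separated by one of the $M$ surfaces. Hence $\{\pi_H>c\}$ has at least $M+1$ components.

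These strict inequalities hold on compact sets, so they persist under small changes of $(X,y)$. An open dense set of data has $y\ne0$ and either $r=n$ or $\mathrm{SSE}>0$. Theorem 1 gives propriety on that set. □

By maximizing a nonzero linear function over the compact set $\{P\le1\}$ and rescaling it, we obtain $w,\beta_*\in\mathbb R^m$ with
$$w'\beta\le P(\beta)\ \text{ for all }\beta,\qquad w'\beta_*=P(\beta_*)=1.\tag{12}$$

*Proof of Theorem 2.* For (a), Lemma 1 shows that $V=\pi_H^{-1/N}$ is convex. Since $y\neq0$, it also gives $V(\beta)\ge c(1+\|\beta\|_2)$ for some $c>0$. As $N>m$, the posterior is proper.

We use the following theorem (Borell [4]; Brascamp and Lieb [5]). If $V>0$ is convex on $\mathbb R^d\times\mathbb R^k$ and $N>k$, then $x\mapsto\{\int V(x,z)^{-N}dz\}^{-1/(N-k)}$ is convex. After a linear change of coordinates, the case $k=m-d$ is the assertion about $A\beta$.

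For (b), take $M=1$. Then $f(v)=\alpha+\gamma_1v$ with $\alpha>0$. Choose $y$ with $R(y)=\alpha$, and let $X=-\gamma_1\alpha^{-1}yw'$. Then $y-X\beta=\alpha^{-1}f(w'\beta)\,y$, and so
$$R(y-X\beta)\ge f(w'\beta)\ge f(P(\beta)).$$
Equality holds at $\beta=(v_0\pm\delta)\beta_*$, and Lemma 2 applies. □

## APPENDIX C

We use two classical results.

*Ball's theorem* (Ball [2]; see Klartag [9] for the version without symmetry). If $g$ is an integrable log-concave function on $\mathbb R^k$, positive near the origin, and $N\ge1$, then $x\mapsto\{\int_0^\infty s^{N-1}g(sx)\,ds\}^{-1/N}$ is convex.

*The rule of signs* (Karlin [8, Chapter 5]). Say that a function *displays* an alternating sign pattern if it takes those strict signs at some increasing sequence of points. Let a continuous function on $(0,\infty)$ have a Laplace transform that converges absolutely on $(0,\infty)$. If the transform displays a pattern, then the function displays the reversed pattern.

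The series for the trigamma function gives
$$\log\Delta_k(x)=\int_0^1\!\!\int_0^1\sum_{j\ge0}(x+s+t+jk)^{-2}\,ds\,dt.\tag{13}$$
So $\Delta_k(x)$ is strictly decreasing in $x$ and in $k$, and it tends to one as $x\to\infty$. Also $\Delta_1(N)=1+1/N$.

Let $h(t)$ denote either $H(t,1)$ or $H(1,t)$, and let $\psi=h^{-1/N}$. By homogeneity, $\Psi$ is convex if and only if $\psi$ is. We record three facts.

**(F1)** The sign of $\psi''$ is that of $(N+1)h'^2-Nhh''$.

**(F2)** If $\psi$ is convex, then $h(0)<\infty$ and $\{h(0)-h(t)\}/t$ is bounded as $t\downarrow0$. Indeed, $\psi(0)>0$ by Lemma 1, and a nondecreasing convex function has bounded difference quotients at zero.

**(F3)** Suppose that $h(t)-c(t+\theta)^{-N}$ does not display $(-,+,-,+)$ for any $c,\theta>0$. If $\psi''>0$ near zero, then $\psi$ is convex.

To prove (F3), suppose that $\psi$ is not convex. By analyticity, $\psi'$ has a strict local maximum at some $t_0>0$. The tangent at $t_0$ has positive slope and intercept, because these are the partial derivatives of $\Psi$. Rotate it about $(t_0,\psi(t_0))$ to a line $\ell$ of slightly smaller slope. Then $\psi-\ell$ displays $(+,-,+,-)$. Hence $h-\ell^{-N}$ displays $(-,+,-,+)$, a contradiction.

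We also note that a smooth function that is first concave and then convex cannot display $(+,-,+,-)$. The reason is that its derivative is negative on at most one interval.

*Proof of Theorem 3.* For (a), let $k_2<1$. Then $\{1-e^{-(\sigma\tau t)^{k_2}}\}/t\to\infty$ as $t\downarrow0$. By Fatou's lemma, the conclusion of (F2) fails for $h(t)=H(1,t)$. The case $k_1<1$ is the same with $h(t)=H(t,1)$. The second assertion is Ball's theorem for $g(u,v)=\exp(-|u|^{k_1}-|\tau v|^{k_2})$.

For (b), put $I_j(t)=\int\tau^m(t+\tau)^{-j}G(d\tau)$, so that $H(t,1)\propto I_N(t)$. By (F1), $\psi''$ has the sign of $I_{N+1}^2-I_NI_{N+2}$. This is zero for a point mass. For every other $G$ it is negative, by the Cauchy–Schwarz inequality.

In the remaining parts we take $b_0=1$, since $b_0$ only rescales $H$ and its second argument.

For (c), up to a constant factor,
$$h(t)=H(t,1)=\int_0^\infty e^{-t\sigma}\sigma^{N-1}(1+\sigma^q)^{-(m+a)/q}\,d\sigma.$$
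The function $(t+\theta)^{-N}$ is a multiple of the Laplace transform of $\sigma^{N-1}e^{-\theta\sigma}$. So $h(t)-c(t+\theta)^{-N}$ is the transform of a function with the sign of
$$\theta\sigma-\frac{m+a}q\log(1+\sigma^q)+\text{constant}.$$
For $q>1$, this expression is concave on $\{\sigma^q<q-1\}$ and convex afterwards. By the rule of signs, the first hypothesis of (F3) holds.

The limit $M_j=(-1)^jh^{(j)}(0+)$ is finite exactly when $a>n+j$. It is then proportional to $\Gamma((N+j)/q)\,\Gamma((a-n-j)/q)$, with a factor free of $j$. There are three cases.

- If $a\le n+1$, then (F2) excludes convexity.
- If $n+1<a\le n+2$, then $M_1<\infty=M_2$, and (F1) excludes convexity.
- If $a>n+2$, then $M_0M_2/M_1^2=\Delta_q(N)\Delta_q(a-n-2)$.

In the last case, (F1) excludes convexity when the ratio exceeds $1+1/N$. When the ratio is smaller, (F1) and (F3) give convexity. When equality holds, every larger $a$ gives strict inequality by (13), and convexity passes to the pointwise limit. This proves (c).

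For $k_1=2$, the substitution $s=\sigma\tau$ gives
$$H(u,v)\propto\int_0^\infty s^{N-1}J(su)\,e^{-(sv)^{k_2}}ds,\qquad J(x)=\int_0^\infty\tau^{a-n-1}e^{-x^2/\tau^2-b_0\tau^{k_3}}d\tau.\tag{14}$$
We compare $J$ with exponential functions through the identity
$$\int_0^\infty e^{-x^2/\tau^2-\theta^2\tau^2/4}\,d\tau=\frac{\sqrt\pi}{\theta}\,e^{-\theta x},\qquad x\ge0,\ \theta>0.\tag{15}$$
Both integrals are Laplace transforms from the variable $\tau^{-2}$ to the variable $x^2$. Passing from $\tau^{-2}$ to $\tau$ reverses order a second time. Hence every pattern displayed by $J(x)-ce^{-\theta x}$ is displayed, in the same order, by
$$L(\tau)=(a-n-1)\log\tau-\tau^{k_3}+\theta^2\tau^2/4+\text{constant}.$$

For (d), view $L$ as a function of $z=\tau^{k_3}$. Since $k_3<2$, the quantity $z^2\,d^2L/dz^2$ is increasing. So $L$ is convex in $z$, or first concave and then convex, and it cannot display $(+,-,+,-)$. Neither can $J(x)-ce^{-\theta x}$.

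By (14), $h(t)=H(1,t)$ is a multiple of the Laplace transform of $s^{N-1}J(s)$. A second use of the rule of signs gives the first hypothesis of (F3). By (3), $M_j$ is now proportional to $\Gamma((N+j)/2)\,\Gamma((m+a+j)/k_3)$. Thus $M_0M_2/M_1^2$ is the left side of (6), and the proof ends as in (c).

For (e), first let $a\ge n+1$. Then $L$ is concave in $\tau^2$, so $J(x)-ce^{-\theta x}$ never displays $(+,-,+)$. The function $J$ is strictly decreasing. If it were not log-concave, lowering a suitable chord of $\log J$ slightly would produce that pattern. So $J$ is log-concave, which is also a case of a theorem of Yu [22]. Ball's theorem for $g(u,v)=J(|u|)e^{-|v|^{k_2}}$ now shows that $\Psi$ is convex.

Conversely, if $a\le n$, then $H(0,1)=\infty$. If $n<a<n+1$, then for small $x$,
$$J(0)-J(x)\ge(1-e^{-1})\int_0^x\tau^{a-n-1}e^{-\tau^{k_3}}d\tau\ge c\,x^{a-n}.$$
Fatou's lemma then gives $\{H(0,1)-H(t,1)\}/t\to\infty$. In both cases (F2) excludes convexity. □

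## APPENDIX D

We use the following fact twice. Suppose that a linear surjection, restricted to an open set, has connected fibers. Then the set and its image have the same number of components, because the images of the components are disjoint, open and connected.

*Proof of Theorem 4.* For (b), define
$$H_*(u,v)=\sup_{\sigma,\tau>0}\sigma^\nu\tau^\mu\exp\{-(\sigma u)^{k_1}-(\sigma\tau v)^{k_2}-b_0\tau^{k_3}\}.$$
For fixed $\beta$, the logarithm of (7) is concave in $(\log\sigma,\log\tau)$. So the upper level sets of (7) have connected fibers over $\beta$, and they project onto those of $\pi_{H_*}$. The two functions therefore have the same number of modes.

For $u,v>0$, the logarithm of the function being maximized has a negative definite Hessian in $(\log\sigma,\log\tau)$ and tends to $-\infty$ at infinity. The maximizer is thus unique and smooth in $(u,v)$. At the maximizer, put $S=k_2(\sigma\tau v)^{k_2}$ and $T=k_1(\sigma u)^{k_1}$. Then
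$$S+T=\nu,\qquad k_3b_0\tau^{k_3}=\mu-S,\qquad\frac{\partial\log H_*}{\partial\log u}=-T,\qquad\frac{\partial\log H_*}{\partial\log v}=-S.$$
As a supremum of continuous functions, $H_*$ is lower semicontinuous. So it is a kernel of order $\nu$. By Lemma 1 and the proof of Theorem 2(b), it remains to decide when $\psi(t)=H_*(1,t)^{-1/\nu}$ is convex. The argument for necessity does not use convexity of $R$ or $P$.

Eliminating $\sigma$ and $\tau$ gives
$$\log t=\frac{\log S}{k_2}-\frac{\log(\nu-S)}{k_1}-\frac{\log(\mu-S)}{k_3}+\text{constant}.\tag{16}$$
So $S$ increases from $0$ to $\min(\mu,\nu)$ as $t$ runs over $(0,\infty)$. From $t\psi'/\psi=S/\nu$ we get
$$\frac{\nu t^2\psi''}{\psi}=\frac{dS}{d\log t}-\frac{ST}{\nu}.$$
Put $\kappa_i=1-1/k_i$. By (16), the inequality $\psi''\ge0$ is equivalent to
$$\frac{ST}{k_3(\mu-S)}\le\kappa_1S+\kappa_2T.\tag{17}$$

If $\mu<\nu$, then (17) fails as $S\uparrow\mu$. Let $\mu\ge\nu$. Then $x=S/T$ ranges over $(0,\infty)$, and (17) forces $\kappa_1,\kappa_2\ge0$. Since $\nu(\mu-S)=(\mu-\nu)S+\mu T$, inequality (17) becomes
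$$\frac\nu{k_3}\le(\mu-\nu)\kappa_1x+\frac{\mu\kappa_2}{x}+\mu\kappa_1+(\mu-\nu)\kappa_2.$$
The infimum of the right side over $x>0$ is $\{\sqrt{\mu\kappa_1}+\sqrt{(\mu-\nu)\kappa_2}\}^2$. This gives (8).

For (a), maximize over $\sigma$ only. The third term of (16) disappears, and (17) becomes $0\le\kappa_1S+\kappa_2T$ for all $S\in(0,\nu)$. This holds if and only if $\kappa_1,\kappa_2\ge0$. □

## APPENDIX E

*Proof of Theorem 5.* By Appendices B and D, it suffices to treat $\pi_H$, where $H$ is the kernel (3) or one of the two maximized kernels. For (a) and (b) we verify the hypotheses of Lemma 2 with $M=K^d$.

The construction builds a parabola from iterated zigzag functions, as in Yarotsky [20]. The two growth rates parallel those for planar sections of zonotopes (Rörig et al. [16]) and for shadows of polytopes (Amenta and Ziegler [1]). Here the breakpoints must in addition follow a prescribed curve.

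Let $t_j=-1+2j/K$ for $j=0,\dots,K$. Call $[t_k,t_{k+1}]$ the $k$th piece, with the end pieces extended to infinity, and let $\bar t_k=(t_k+t_{k+1})/2$. Put
$$Z_k(t)=(-1)^{k+1}K(t-\bar t_k),\qquad k=0,\dots,K-1,$$
and let $Z=Z_k$ on the $k$th piece. Then $Z$ is continuous and $Z(t_j)=(-1)^j$. If $\ell_k$ is the affine function equal to $\varphi_K$ on the $k$th piece, then
$$(t^2-1)/2-\ell_k(t)=K^{-2}\{Z_k(t)^2-1\}/2,\qquad t\in\mathbb R.\tag{18}$$
Interpolating (18) gives $\varphi_{KL}=\varphi_K+K^{-2}\varphi_L\circ Z$ for every integer $L\ge1$. Since $\varphi_L$ is 1-Lipschitz,
$$\varphi_K(t)+K^{-2}|z-Z(t)|+K^{-2}\varphi_L(z)\ge\varphi_{KL}(t),\tag{19}$$
with equality when $z=Z(t)$.

*Part (a).* Let $t$ lie in the $k$th piece. For $j\ne k$ we have $|Z_j(t)|\ge1$, and $Z_j(t)$ has sign $(-1)^{j+1}\mathrm{sign}(k-j)$. These signs sum to zero because $K$ is odd. Hence
$$K^{-2}\sum_{j\ne k}|z-Z_j(t)|\ge K^{-1}\sum_{j\ne k}|t-\bar t_j|,$$
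with equality when $|z|\le1$. As a function of $t$ on the whole line, the right side is continuous. Its slope on the $k$th piece is $(2k+1-K)/K=\bar t_k$, so it differs from $\varphi_K$ by a constant. Thus, for a suitable constant $c_K$,
$$W(t,z):=c_K+K^{-2}\sum_{j=0}^{K-1}|z-Z_j(t)|\ge\varphi_K(t)+K^{-2}|z-Z(t)|,$$
with equality when $|z|\le1$. By (19) and induction,
$$U(z_1,\dots,z_d):=\sum_{i=1}^{d-1}K^{-2(i-1)}W(z_i,z_{i+1})+K^{-2(d-1)}\varphi_K(z_d)\ge\varphi_M(z_1).$$
Equality holds if $z_1\in[-1,1]$ and $z_{i+1}=Z(z_i)$ for all $i$.

The function $U$ is a constant plus $Kd-1$ absolute values of affine functions. Since $|e|=\rho_p(2e)-(2p-1)e$, we can write
$$u_0+\gamma_1\delta z_1+\gamma_2\delta^2\{U(z)+\eta\}=e_0(z)+\sum_{i=1}^{Kd-1}\rho_p(e_i(z)),$$
where all the $e_i$ are affine. On $[-1,1]^d$ we have $e_0=u_0+O(\delta)>0$.

Take $w$ and $\beta_*$ from (12). Choose linearly independent $\omega_2,\dots,\omega_d$ orthogonal to $w$. Choose $w_2,\dots,w_d$ with $w_i'\beta_*=0$ and $w_i'\omega_j=1_{\{i=j\}}$. For $\epsilon>0$, substitute
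$$z_1=(w'\beta-v_0)/\delta,\qquad z_i=w_i'\beta/\epsilon\quad(i\ge2).$$
Define the data by letting the residuals be $e_0/p,e_1,\dots,e_{Kd-1}$, which are affine in $\beta$. Any remaining residuals are identically zero. Since $\rho_p(e_0/p)\ge e_0$,
$$R(y-X\beta)\ge f(w'\beta)\ge f(P(\beta)).$$
This is (i).

For a node $t$ of $\varphi_M$, let $z_1=t$ and $z_{i+1}=Z(z_i)$, and put
$$\beta_t=(v_0+\delta t)\beta_*+\epsilon\sum_{i\ge2}z_i\omega_i.$$
Then $R(y-X\beta_t)=f(v_0+\delta t)$, and $P(\beta_t)\to v_0+\delta t$ as $\epsilon\to0$. So (ii) holds for small $\epsilon$.

*Part (b).* For $\xi\in\mathbb R^{K+1}$, define
$$A(\xi)=\sum_jt_j\xi_j,\qquad B(\xi)=\sum_j(-1)^j\xi_j,\qquad C(\xi)=\sum_j\frac{t_j^2-1}{2}\,\xi_j.$$
Each $Z_k(t_j)$ is an odd integer. It equals $(-1)^j$ for $j=k,k+1$ and has absolute value at least three otherwise. Therefore
$$\{Z_k(t_j)^2-1\}/2\ge|(-1)^j-Z_k(t_j)|.$$
Let $\xi$ be a probability vector with $A(\xi)$ in the $k$th piece. Averaging (18) over the points $t_j$ with weights $\xi_j$ gives
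$$C(\xi)\ge\varphi_K(A(\xi))+K^{-2}|B(\xi)-Z(A(\xi))|.\tag{20}$$
If $\xi$ is supported on two adjacent indices, then $C(\xi)=\varphi_K(A(\xi))$ and $B(\xi)=Z(A(\xi))$.

Now let $\xi=(\xi^1,\dots,\xi^d)\in\mathbb R^{(K+1)d}$. Write $E\xi=e$ for the $2d-1$ equations
$$\sum_j\xi^i_j=1\quad(i\le d),\qquad A(\xi^{i+1})=B(\xi^i)\quad(i<d).$$
Let $Q=\{\xi\ge0:E\xi=e\}$ and $U(\xi)=\sum_iK^{-2(i-1)}C(\xi^i)$. By (19) and (20), $U(\xi)\ge\varphi_M(A(\xi^1))$ on $Q$. Equality is attained for every prescribed value $A(\xi^1)\in[-1,1]$.

Relate $\xi$ to the first $(K+1)d$ regression coefficients by
$$\beta_j^1=(v_0/d+\delta t_j)\,\xi_j^1,\qquad\beta^i_j=(v_0/d)\,\xi^i_j\quad(i\ge2),$$
where $\delta\le v_0/(2d)$. Give any further coefficients zero columns in $X$. They can only increase $P$, and $f$ is decreasing, so we may set them to zero when checking (i). On $Q$ we have $P(\beta)=v_0+\delta A(\xi^1)$.

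Let the residuals be the entries of $E\xi-e$ together with $e_0/p$, where
$$e_0=u_0+\gamma_1\Big(\sum_{i,j}\beta^i_j-v_0\Big)+\gamma_2\delta^2\{U(\xi)+\eta\}.$$
Any remaining residuals are zero. The points of equality in $Q$ give (ii).

To prove (i), put
$$\Theta(\xi)=U(\xi)-\varphi_M\big((P(\beta)-v_0)/\delta\big),\qquad \mathcal V(\xi)=\|\xi_-\|_1+\|E\xi-e\|_1,$$
where $\xi_-$ is the negative part. We have $P(\beta)-\sum\beta_j^i\ge(v_0/d)\|\xi_-\|_1$ and $\gamma_1<0$. Hence, for some $c_1>0$ free of $\delta$,
$$R(y-X\beta)-f(P(\beta))\ge c_1\mathcal V(\xi)+\gamma_2\delta^2\Theta(\xi).\tag{21}$$
The function $\Theta$ is nonnegative on $Q$ and has Lipschitz constant $O(1/\delta)$. By Hoffman's theorem [7], the distance to a nonempty polyhedron is at most a constant times the total violation of its defining constraints. As $Q$ does not depend on $\delta$, this gives $\Theta\ge-c_2\mathcal V/\delta$ with $c_2$ free of $\delta$. So the right side of (21) is nonnegative for small $\delta$, which proves (i).

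*Part (c).* The hyperplanes $\{x_i'\beta=y_i\}$ with $x_i\neq0$ and $\{\beta_j=0\}$ cut $\mathbb R^m$ into closed polyhedra that contain no line. On each of them, $R(y-X\beta)$ is affine and $F$ is concave. The function $\pi_H$ is an integral or a supremum of positive multiples of $\exp\{-\sigma R-(\sigma\tau)^{k_2}F\}$. It is therefore convex on each polyhedron, with values in $(0,\infty]$.

Take a point of $\{\pi_H>c\}$ in the relative interior of a face of positive dimension. A line through this point in the affine hull of the face meets the face in a segment or a half-line.

- On a segment, $\{\pi_H\le c\}$ is an interval. So the point is joined to an endpoint within $\{\pi_H>c\}$.
- On a half-line, the nonnegative concave functions $R$ and $F$ are nondecreasing. So moving to the endpoint does not decrease $\pi_H$.

In both cases the endpoint lies in a face of smaller dimension. Repeating the step shows that every component of $\{\pi_H>c\}$ contains a vertex. There are at most $\binom{n+m}m$ vertices.

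For the second bound, let $P=\|\cdot\|_1$, and map $\beta$ to $z=X\beta$ in the column space of $X$. The fibers of the open set $\{\pi_H>c\}$ are convex. By the fact in Appendix D, this set has as many components as
$$\{z:H(R(y-z),P_X(z))>c\},\qquad P_X(z)=\min\{\|\beta\|_1:X\beta=z\}.$$
Here $P_X$ is the gauge of the convex hull of the columns of $X$ and their negatives. This polytope has dimension at most $n$ and at most $2m$ vertices. By the upper bound theorem (McMullen [13]), such a polytope has at most $C_n'm^{\lfloor n/2\rfloor}$ faces.

Cut the cones over its facets by the hyperplanes $\{z_i=y_i\}$. The resulting polyhedra contain no line, and $R(y-z)$ and $P_X(z)$ are affine on each. By the preceding argument, every component contains a vertex of one of them. Such a vertex is determined by a face of the polytope, possibly empty, and a subset of the $n$ hyperplanes. So there are at most $2^n(C_n'm^{\lfloor n/2\rfloor}+1)$ components. □
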